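# Testing Tail Weight of a Distribution Without an Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Words, species and class labels have no natural order. The tail of such a distribution is the tail of its rank–frequency curve, and samples do not reveal ranks. We determine the cost of testing tail weight in this setting, with no smoothness assumption. On $N$ labels, testing for a non-decreasing hazard rate takes $N^{1-\Theta(\epsilon)}$ samples against $\epsilon$-far alternatives, and $N^{1-\Theta(\rho/\log(1/(\alpha\rho)))}$ samples against $(\alpha,\rho)$-heavy-tailed ones. We then classify all rank–frequency laws by the cost of testing them. A law can be tested with polynomially fewer than $N$ samples at every accuracy if and only if its Stieltjes moment problem is determinate. Whether it needs order $N/\log N$ samples is decided by Krein's extension problem. For Zipf's law with exponent below one and for lognormal abundances, we obtain the leading constant.

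## 1 Introduction

Distribution testing asks how many samples are needed to check a model against data. Aliakbarpour, Biswas, Ravichandran and Rubinfeld [ABRR20] brought tail weight into this framework. They call a distribution light-tailed if its hazard rate never decreases, and heavy-tailed if it decreases substantially on an interval of non-negligible mass. Their tester assumes smoothness. It also assumes a monotone density, so that the position of a sample tells how far into the tail it lies.

**Tails without an ordering.** Several applications that motivate [ABRR20], including long-tailed classification and frequency estimation, concern categorical data. There the tail is defined by sorting the labels by their unknown probabilities. With a sublinear sample, most labels are seen once or never, so their ranks cannot be estimated.

**Our Setting.** We receive independent samples from an arbitrary discrete distribution, and every hypothesis concerns its sorted probabilities. We ask whether the tail is light, and whether it follows a specified law, such as Zipf's. The scale $N$ tends to infinity while the other parameters stay fixed. We study sample complexity only.

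**Our Contributions.** The first result removes both the smoothness and the ordering assumption from the hazard rate problem.

**Theorem 1.1 (informal).** *On $N$ unordered labels, testing for a light tail takes $N^{1-\Theta(\epsilon)}$ samples against $\epsilon$-far distributions, and $N^{1-\Theta(\rho/\log(1/(\alpha\rho)))}$ against $(\alpha,\rho)$-heavy-tailed ones.*

Next, let $f$ be any non-increasing density on $(0,\infty)$. Cutting it into bins of width $1/N$ gives a rank–frequency curve. Let $\mu$ be the distribution of $f(t)$ when $t$ is drawn from $f$.

**Theorem 1.2 (informal).** *For all but countably many $\epsilon$, the cost of testing this curve at distance $\epsilon$ is as follows.*

1. *If finitely many moments determine $\mu$ to within $\epsilon$, it is $\Theta(N^{1-1/m})$, where $m$ is the number of moments needed, counting the zeroth.*
2. *Otherwise it is $N^{1-o(1)}$. It is $\Theta(N/\log N)$ exactly when, for some $\tau>0$, the values of $\int\cos(\omega\sqrt x)\,d\mu(x)$ for $\omega\le\tau$ fail to determine $\mu$ to within $\epsilon$.*

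For small $\epsilon$ outside the countable exceptional set, this separates the standard models.

| Curve | $\mu$ | Cost |
|---|---|---|
| Exponential, half-Gaussian, Lomax | bounded support | $\Theta(N^{1-1/m})$ |
| Log-series, broken stick | $e^{-x}dx$, $xe^{-x}dx$ | $\Theta(N^{1-1/m})$ |
| Lognormal abundances | lognormal | $\Theta(N/\log N)$ |
| Zipf, $f(t)=(1-\gamma)t^{-\gamma}$ on $(0,1]$ | Pareto | $\Theta(N/\log N)$ |

In the last two rows the threshold is sharp. For instance, as $N\to\infty$ and then $\epsilon\to0$, Zipf's law with $\gamma=1/2$ costs
$$(1+o(1))\,\frac{\pi^4}{512}\cdot\frac{N}{\epsilon^2\log N}\quad\text{samples.}$$

**Our Approach.** We identify what a sample reveals at each size. With about $N^{1-1/m}$ samples, collisions reveal $m$ moments of $\mu$. The hazard rate condition is a linear inequality on $\mu$, so polynomials can locate a violation. With $\frac{\tau^2}{4}N/\log N$ samples, Hermite polynomials of the counts reveal the cosine transform up to frequency $\tau$. The inequality that bounds their variance also shows that higher frequencies are lost in the noise. This is why the constants match.

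**Related Work.** Monotone hazard rate on an ordered discrete domain is testable with $O(\sqrt N)$ samples for fixed $\epsilon$ [ADK15]. Without an ordering, the general method is to learn the sorted distribution, at cost $\Theta(N/(\epsilon^2\log N))$ [VV11, HJW18]. The closest results to Theorem 1.2 concern a flat curve, where the cost is $\Theta(N^{2/3})$ [BC17, DKS18]. That is the case $m=3$. Valiant's canonical tester [Val11] treats label-invariant problems with slack on both sides, and [CFGMS22] compares tolerant with non-tolerant testing. The problem in [CW21] is different: there the input is promised to be a relabeling of the reference.

Several ingredients are borrowed.

- Collision estimates are standard [AOST17, BC17].
- Proposition 5.1 is a version of the moment-matching bounds of [RRSS09, Val11].
- Deducing closeness from moments follows [KV17, HJW18].
- Moment matching for properties defined by inequalities appears in [JN02, CKZ23].
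- Laguerre, Hermite and Chebyshev polynomials underlie the $N/\log N$ bounds of [VV11, WY19], which are tight up to constant factors.

## 2 Preliminaries

**Notation.** Distributions are sorted, $p_1\ge p_2\ge\cdots$, and $d(p,q)=\frac12\sum_i|p_i-q_i|$. Logarithms are natural, and $\operatorname{poi}(y,j)=e^{-y}y^j/j!$.

We draw $\mathrm{Poi}(s)$ samples, which changes our bounds by a factor $1+o(1)$, and put $\lambda=s/N$. The counts $X_i\sim\mathrm{Poi}(sp_i)$ are independent. The *fingerprint* lists, for each $j\ge1$, the number of labels seen $j$ times. For lower bounds it suffices to compare fingerprints: permute the first $M$ labels at random, letting $M\to\infty$ on an infinite domain.

**Defining "Heavy-Tailed".** On the support of $p$, let $\bar F_i=\sum_{l\ge i}p_l$ and $h_i=p_i/\bar F_i$. Then
$$\frac1{h_i}-\frac1{h_{i-1}}=\bar F_i\Big(\frac1{p_i}-\frac1{p_{i-1}}\Big)-1.\tag{1}$$

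**Definition 2.1.** A distribution is *light-tailed* if $h_i$ is non-decreasing. It is *$(\alpha,\rho)$-heavy-tailed* if $1/h_i-1/h_{i-1}\ge\alpha$ on an interval of ranks $i\ge2$ of total mass at least $\rho$. We call that interval the *window*.

The condition in [ABRR20] is $h'<-\alpha$, which depends on the unit of length. Ours is the discrete form of its scale-free version, $-h'/h^2\ge\alpha$.

**Defining Rank–Frequency Laws.** A *shape* is a probability measure on $[0,\infty)$. A *law* is a shape with no atom at $0$. For a finite signed measure $\nu$, put $K_\nu(x)=\int_{(x,\infty)}y^{-1}d\nu(y)$.

Laws $\mu$ correspond to non-increasing densities $f_\mu$ through $|\{f_\mu>x\}|=K_\mu(x)$. We pass between laws and distributions by
$$\mu^N_i=\int_{(i-1)/N}^{i/N}f_\mu,\qquad \mu_p=\sum_ip_i\,\delta_{Np_i}.$$

For a law $\mu$ and a probability measure $\nu$ on $[0,\infty]$, set $d(\mu,\nu)=\int(K_\mu-K_\nu)_+dx$. This is weakly continuous in $\nu$, by dominated convergence, and vanishes only at $\nu=\mu$. For two laws it equals $\frac12\|f_\mu-f_\nu\|_1$, so $d(\mu_q,\mu_p)=d(q,p)$. For a shape $\nu$, Fubini's theorem gives
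$$2d(\mu,\nu)=\int\frac{u(x)}x\,d(\nu-\mu),\qquad u(x)=\int_0^x\operatorname{sgn}K_{\nu-\mu},\tag{2}$$
where $u(x)/x$ is read as $1$ at $x=0$.

Bin averages converge to $f_\mu$ in every $L^j$, $j<\infty$, that contains it. Hence for $q=\mu^N$, the law $\mu_q$ tends to $\mu$ in $d$, weakly, and in every finite moment.

**Problem Statement.** Testers must succeed with probability $0.9$.

- On $N$ labels, $n_{\rm heavy}$ is the sample complexity of distinguishing light-tailed from $(\alpha,\rho)$-heavy-tailed distributions.
- On $N$ labels, $n_{\rm far}$ is that of distinguishing light-tailed distributions from those at distance at least $\epsilon$ from all of them.
- On a countably infinite domain, $n_\mu$ is that of distinguishing $d(p,\mu^N)=0$ from $d(p,\mu^N)\ge\epsilon$.

**Known Tools.** Let $T_k$ and $H_k$ be the Chebyshev and Hermite polynomials.

- **(T1)** [Roo99; see also Val11]. Suppose independent vectors equal the basis vector $e_j$ with probability $c_{ij}$ and are zero otherwise. Their sum is within total variation $8.8\sum_j\max_ic_{ij}$ of a vector of independent Poissons with the same means. By truncation this extends to countable index sets with $\sum c_{ij}<\infty$.
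- **(T2)** Two vectors of independent Poissons with means $a,a'$ are within total variation $\min(\|a-a'\|_1,\|\sqrt a-\sqrt{a'}\|_2)$.
- **(T3)** [Ind61]. For real $z$, $|H_k(z)|\le\sqrt{2^kk!}\,e^{z^2/2}$.
- **(T4)** A polynomial of degree $k$ bounded by $1$ on $[-1,1]$ is bounded by $|T_k|$ elsewhere on $\mathbb R$.
- **(T5)** [Tel66]. A $1$-Lipschitz function on $[0,2]$ has a polynomial approximation of degree at most $L$ with pointwise error at most $C\sqrt{x(2-x)}/L$.

We also fix the normalized bump $\varphi(v)\propto e^{-1/(1-v^2)}$ on $[-1,1]$. Its Fourier transform $\phi$ is real and even, with $|\phi|\le1=\phi(0)$ and $|\phi(y)|\le Ce^{-c\sqrt{|y|}}$.

## 3 Proxies for the Shape of the Tail

### 3.1 Two Radii

Write $\hat\nu(\omega)=\int\cos(\omega\sqrt x)\,d\nu(x)$. For a law $\mu$, define the following suprema over shapes $\nu$:
$$r_m=\sup\{d(\mu,\nu):\ \nu-\mu\text{ has bounded support and annihilates polynomials of degree}<m\},$$
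$$\hat r(\tau)=\sup\{d(\mu,\nu):\ \hat\nu=\hat\mu\text{ on }[0,\tau]\}.$$
Both are non-increasing, and neither involves $N$. The first measures non-uniqueness in the truncated Stieltjes moment problem. The second measures it in Krein's problem of extending a positive definite function from an interval [Kre40].

### 3.2 Test Statistics

**Lemma 3.1.** *Let $C_j=s^{-j}\sum_iX_i(X_i-1)\cdots(X_i-j+1)$ and $U\ge1$. With probability $1-O_j(1/(\zeta^2U))$,*
$$\big|C_j-\|p\|_j^j\big|\le\zeta\max(\|p\|_j,U/s)^j.$$

*Proof.* The estimator is unbiased. The variance of $s^jC_j$ is $\sum_i\sum_{l=1}^j\binom jl^2l!\,(sp_i)^{2j-l}$, which is $O_j(\max(s\|p\|_j,U)^{2j-1})$. Apply Chebyshev's inequality. ∎

**Lemma 3.2.**

*(a) Let $\lambda=\tau^2/(4\log N)$, $0\le\omega\le\tau$ and $k_\omega(x)=(1-\cos\omega\sqrt x)/x$. Then $\int k_\omega\,d\mu_p$ has an unbiased estimator whose variance is at most $6\lambda$ for every $p$.*

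*(b) Let $\xi$ be a difference of two shapes, with $\hat\xi=0$ on $[0,\tau]$. For all $v>0$ and $j\ge0$,*
$$\Big|\int\operatorname{poi}(vx,j)\,d\xi(x)\Big|\le3e^{-\tau^2/(8v)}.$$

*Proof.* (a) Put $z=\omega/(2\sqrt\lambda)$ and $\ell_j=(-1)^jj!\,H_{2j}(z)/(2j)!$. The generating function of the Hermite polynomials gives $\mathbb E\,\ell_X=\cos(2z\sqrt y)$ for $X\sim\mathrm{Poi}(y)$. So $N^{-1}\sum_i(1-\ell_{X_i})$ is unbiased.

We have $\ell_0=1$. For $j\ge1$, (T3) gives $\ell_j^2\le e^{z^2}4^j/\binom{2j}j\le2jN$. The variance is therefore at most $N^{-2}\sum_i6N\,\mathbb EX_i=6\lambda$.

(b) Integrating by parts in the Fourier transform of a Gaussian gives
$$\operatorname{poi}(y,j)=\frac{(-1)^j}{4^jj!\sqrt\pi}\int_{\mathbb R}e^{-z^2}H_{2j}(z)\cos(2z\sqrt y)\,dz.$$
By (T3), the coefficient of the cosine has absolute value at most $e^{-z^2/2}/\sqrt\pi$. Set $y=vx$ and integrate against $\xi$. Only $|z|>\tau/(2\sqrt v)$ contributes, and $|\hat\xi|\le2$. The Gaussian tail bound finishes the proof. ∎

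## 4 Main Result

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for fixed $\alpha,\rho,\epsilon\in(0,c)$ and all large $N$,*
$$N^{1-C\epsilon}\le n_{\rm far}\le N^{1-c\epsilon},\qquad N^{1-\frac{C\rho}{\log(1/(\alpha\rho))}}\le n_{\rm heavy}\le N^{1-\frac{c\rho}{\log(1/(\alpha\rho))}}.$$

Call $\mu$ *determinate* if all its moments are finite and no other shape has the same moments.

**Theorem 4.2.** *Let $\mu$ be any law, $0<\epsilon<1$, $m\ge1$ and $\tau>0$.*

*(a) If $r_m<\epsilon$, then $n_\mu=O(N^{1-1/m})$. If $r_m>\epsilon$, then $n_\mu=\Omega(N^{1-1/(m+1)})$.*

*(b) If $\hat r(\tau)<\epsilon$, then $n_\mu\le(\tau^2/4+o(1))N/\log N$. If $\hat r(\tau)>\epsilon$, then $n_\mu\ge c\tau^2N/\log N$ for large $N$, with $c>0$ absolute.*

*(c) The limit $r_\infty=\lim r_m$ is zero if and only if $\mu$ is determinate. Always, $\hat r(\tau)\to0$ as $\tau\to\infty$.*

Apart from countably many $\epsilon$, this leaves three cases.

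- If $\epsilon>r_\infty$, then $n_\mu=\Theta(N^{1-1/m})$ for the least $m$ with $r_m<\epsilon$.
- If $\hat r(0+)<\epsilon<r_\infty$, then $n_\mu$ is both $N^{1-o(1)}$ and $o(N/\log N)$. This range may be empty.
- If $\epsilon<\hat r(0+)$, then $n_\mu=\Theta(N/\log N)$.

Call $\mu$ *thick* if $\mu\ge e^{-x^{1/30}}dx$ on some half-line. Pareto and lognormal laws are thick.

**Theorem 4.3.** *Let $\mu$ be thick and $\tau_\epsilon=\inf\{\tau>0:\hat r(\tau)<\epsilon\}$. Then $\tau_\epsilon=\Omega(1/\epsilon)$ as $\epsilon\to0$. For all but countably many $\epsilon$,*
$$n_\mu=\Big(\frac{\tau_\epsilon^2}4+o(1)\Big)\frac N{\log N}.$$
*For Zipf's law $f(t)=(1-\gamma)t^{-\gamma}$ on $(0,1]$, with $0<\gamma<1$,*
$$\frac{\tau_\epsilon^2}4\sim\frac{\pi^2}{16\epsilon^2}\Big(\int_0^1\sqrt{f(t)-f(1)}\,dt\Big)^2\qquad(\epsilon\to0).$$

**Algorithm.** All our testers have the same form.

1. Draw $\mathrm{Poi}(s)$ samples.
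2. Compute finitely many of the statistics in Lemma 3.1 or Lemma 3.2(a).
3. Accept if they are close to their expectations under some distribution in the null class.

**Proof Overview.** Appendix A chooses the statistics for light tails and proves the upper bounds of Theorem 4.1. Appendix B does the same for laws and evaluates the radii. The lower bounds follow from the next section.

## 5 Hardness Result

**High level idea.** We build two shapes whose proxies agree and show that their fingerprints are close. If the shapes differ on a bounded set, the affected labels are rarely seen and (T1) applies. Distinct shapes whose transforms agree on an interval must differ on an unbounded set, which includes frequent labels. For a general law, we pass randomly from one curve to the other as labels become frequent. For a thick law, the sampling noise of the frequent labels hides the difference with no loss in the constant.

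**Proposition 5.1.** *Let $\mu$ be a law and $\nu$ a shape. Suppose $\nu-\mu$ has bounded support and annihilates polynomials of degree below $m$. Then distinguishing $\mu^N$ from $\nu^N$ up to relabeling takes $\Omega(N^{1-1/(m+1)})$ samples.*

Here and below, $\nu^N$ is defined after moving any atom of $\nu$ at $0$ to $N^{-2}$.

**Proposition 5.2.** *For small $\alpha,\rho,\epsilon$, there are such pairs, supported on $N$ labels, with $\mu^N$ light-tailed and with each of the following holding for large $N$:*

*(a) $\nu^N$ is $(\alpha,\rho)$-heavy-tailed, and $m=\Omega(\rho^{-1}\log(1/(\alpha\rho)))$;*

*(b) $\nu^N$ is $\epsilon$-far from every light-tailed distribution, and $m=\Omega(1/\epsilon)$.*

**Proposition 5.3.** *Suppose $\hat r(\tau)>\epsilon$.*

*(a) For large $N$, $n_\mu\ge c\tau^2N/\log N$, with $c>0$ absolute.*

*(b) If $\mu$ is thick, then $n_\mu\ge(\tau^2/4-o(1))N/\log N$.*

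The proofs are in Appendix C.

## A Upper Bounds for Tail Weight

For a light-tailed $q$, let $\beta=q_1\ge1/N$. In this appendix only, we use the scale $1/\beta$. Thus for any $p$ we put $x_i=p_i/\beta$, $\mu_p=\sum_ip_i\delta_{x_i}$ and $G_p(x)=\mu_p([0,x])$.

The hazard rate of $q$ is at least $\beta$. So $\mu_q$ lives on $[0,1]$ and $G_q(x)\le x$. In particular, $\|q\|_j^j\ge\beta^{j-1}/j$.

### Part 1/4: Acceptance forces close moments.

Fix an integer $L$, a small $\zeta>0$ depending on $L$, and a large $U$. Take $s=2UN^{1-1/(3L+1)}$. Accept if some light-tailed $q$ satisfies
$$\big|C_j-\|q\|_j^j\big|\le\zeta\|q\|_j^j\qquad(2\le j\le3L+1).$$
For these $j$, every light-tailed $q$ has $\|q\|_j\ge U/s$. By Lemma 3.1, with probability $0.99$, a light-tailed input is accepted. With the same probability, if an input $p$ is accepted through $q$, then
$$\Big|\int x^j\,d(\mu_p-\mu_q)\Big|\le4\zeta\qquad(j\le3L).$$
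We assume this from now on.

### Part 2/4: Close moments control polynomials.

Let $R$ have degree at most $L$, with $|R|\le1$ on $[0,2]$. For $x\ge2$, (T4) gives $|R(x)|\le(2x)^L\le2^{-L}x^{3L}$. Also $\int x^{3L}d\mu_p\le2$. So for small $\zeta$, every $R$ of degree at most $L$ satisfies
$$\Big|\int_{[0,2]}R\,d\mu_p-\int R\,d\mu_q\Big|\le3\cdot2^{-L}\max_{[0,2]}|R|.\tag{3}$$
For $1/L\le x\le1/4$, apply (3) to $R(y)=(1-y)^{2k}$ with $k=\lfloor1/(4x)\rfloor$. This gives $\frac12G_p(x)\le\frac1{2k+1}+3\cdot2^{-L}\le7x$. Using Markov's inequality for the upper tail, we have
$$G_p(x)\le14x\quad(x\ge1/L),\qquad \mu_p((1+t,\infty))\le2(1+t)^{-3L}\quad(t>0).\tag{4}$$

### Part 3/4: $p$ is close to $q$.

Take $u$ from (2) for the pair $\mu_q,\mu_p$. Its approximation from (T5) vanishes at $0$, so it has the form $xR(x)$. The polynomial $R$ is $O(1)$ on $[L^{-2},2]$, and hence on $[0,2]$ by (T4). Thus on $[0,2]$,
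$$|u(x)/x-R(x)|\le C\min\big(1,1/(L\sqrt x)\big).$$
Split the range at $1/L$, and dyadically above it. By (4) and $G_q(x)\le x$, the right side has integral $O(1/L)$ against both measures. The mass of $\mu_p$ beyond $2$ is $O(8^{-L})$. Now (2) and (3) give $d(p,q)=O(1/L)$.

Taking $L=\lceil C/\epsilon\rceil$ proves the bound on $n_{\rm far}$.

### Part 4/4: $p$ is not heavy-tailed.

Let $L=\lceil C\rho^{-1}\log(1/(\alpha\rho))\rceil$, $t=\rho/500$ and $\beta_0=2^{-L}/(L+1)$. Suppose, for a contradiction, that $p$ is $(\alpha,\rho)$-heavy-tailed. We first treat $\beta\le\beta_0$.

**Linearizing the hazard rate.** Define $\kappa_p=\beta\sum_i\delta_{x_i}$ and $d\sigma_p=G_p(x)x^{-2}dx$. By (1),
$$\sigma_p([x_i,x_{i-1}))=\beta\,(1+1/h_i-1/h_{i-1}).$$
Counting these cells gives
$$\sigma_q(I)\le\kappa_q(I)+\beta,\qquad\kappa_p(I)\le\frac{\sigma_p(I)}{1+\alpha}+\beta.\tag{5}$$
The first inequality holds for every interval $I\subseteq(0,1]$. The second holds for every interval strictly between two points $x_i$ of the window.

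**Locating the window.** If $[y,y+t]\subseteq[t,2]$ contains $n$ window points, then $(n-1)\beta\le\sigma_p([y,y+t])\le14t/y$. Their mass is at most $n\beta(y+t)\le30t$. By (4), the window has mass at most $14t$ in $[0,t]$ and at most $31t$ above $1$.

Let $z$ be the largest window point in $[0,1]$. The window has mass at most $134t$ in $[z-4t,z]$, and hence mass at least $\rho/2$ below $z-4t$. Put $y=z-2t$ and $W=[y-t,y+t]$. Then $W\subset(0,1)$ lies strictly between two window points, and $G_p\ge\rho/2$ on $W$.

**The witness polynomial.** With $k=\lfloor(L-1)/4\rfloor$, put
$$Q(x)=T_k\Big(1+\frac{t^2-(x-y)^2}2\Big),\qquad R(x)=xQ(x)^2-\int_x^1Q^2.$$
We have $|Q|\le1$ on $[0,2]\setminus W$ and $|Q|\le e^{kt}$ on $W$. Moreover $Q\ge\frac12e^{kt/2}$ when $|x-y|\le t/2$. By Fubini's theorem,
$$\mathcal I(p):=\int_{(0,1]}x^2Q^2\,d(\kappa_p-\sigma_p)=\int_{(0,1]}R\,d\mu_p.$$
Since $|R|\le3$ on $[1,2]$ and $|R|\le3\cdot2^L$ on $[0,2]$, inequality (3) gives $\mathcal I(p)\ge\mathcal I(q)-12$.

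Now integrate (5) over the superlevel sets of $x^2Q^2$. Each has at most $L+1$ components, and the levels are at most $2^L$. So the additive terms contribute at most $1$. We get $\mathcal I(q)\ge-1$. The complement of $W$ contributes at most $1$ to $\mathcal I(p)$, so we also get
$$\mathcal I(p)\le2-\frac\alpha{1+\alpha}\int_WQ^2G_p\,dx\le2-\frac{\alpha\rho t}{16}e^{kt}<-13$$
when $C$ is large. This is a contradiction.

**The case $\beta>\beta_0$.** Let $a$ be the first rank of the window. If $d(p,q)\le\rho/2$, then $q$ has tail mass at least $\rho/2$ at $a$. Hence $q_{a-1}\ge q_a\ge\beta_0\rho/2$. If $d(p,q)$ is below a suitable $\epsilon_0(\alpha,\rho)>0$, the inverse hazard rates of $p$ and $q$ therefore differ by less than $\alpha/2$ at both $a-1$ and $a$. That is impossible.

For candidates $q$ with $q_1>\beta_0$, the tester thus uses $\lceil C/\epsilon_0\rceil$ in place of $L$, and Part 3 excludes $p$. The exponent of $s$ is unchanged, since these candidates have $\|q\|_j\ge\beta_0\ge U/s$ for every $j$ once $N$ is large. ∎

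## B Upper Bounds for Laws and Analysis of the Radii

### B.1 The moment radius

Fix $m$. Let $k$ be the number of finite moments of $\mu$ among the orders $0,\dots,m-1$.

**Lemma B.1.** *Suppose a shape $\nu$ has the same moments as $\mu$ below order $k-1$, and $e:=\int x^{k-1}d(\mu-\nu)\ge0$. Then $d(\mu,\nu)\le r_m$.*

*Proof.* Suppose first that some nonzero polynomial of degree below $m$ is nonnegative on $[0,\infty)$ and has $\mu$-integral zero. Then $\mu$ consists of atoms $x_1,\dots,x_n>0$ with $2n\le m-1$. The hypothesis gives $\int\prod_i(x-x_i)^2d\nu\le0$. So $\nu$ lives on the same atoms, and the lower moments force $\nu=\mu$.

Otherwise, fix $\delta\in(0,1)$. Let $Z\subseteq\mathbb R^m$ be the convex set of vectors $(\int x^jd\eta)_{j<m}$, where $\eta$ ranges over finite signed measures of bounded support with $\eta\ge-\delta\mu$.

The support function of $Z$ at a polynomial $P$ is $\delta\int|P|\,d\mu$ if $P\le0$ on $[0,\infty)$, and is infinite otherwise. It is therefore infinite when $\deg P\ge k$. By lower semicontinuity, it is bounded away from zero on the unit sphere of polynomials of degree below $k$. A convex set in $\mathbb R^m$ contains the interior of its closure. So $Z$ contains every vector whose first $k$ coordinates are small enough.

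The first $k$ moments of
$$\xi_M=(1-\delta)\big[(\nu-\mu)1_{[0,M]}+eM^{1-k}\delta_M\big]$$
tend to zero as $M\to\infty$. For large $M$, some admissible $\eta$ therefore cancels all $m$ moments of $\xi_M$. The measure $\mu+\xi_M+\eta$ has mass one and dominates $(1-\delta)\nu1_{[0,M]}$. It competes in the definition of $r_m$, and it tends to $\nu$ as $\delta\to0$ and $M\to\infty$. ∎

**Upper bound in Theorem 4.2(a).** Let $r_m<\epsilon'<\epsilon$. We have $k\ge2$, since for $k=1$ the lemma applies to $\nu=\delta_0$ and gives $r_m=1$.

Suppose the moments of shapes $\nu_n$ of order below $k$ tend to those of $\mu$. Then the $\nu_n$ are tight. By uniform integrability and Fatou's lemma, every limit point satisfies the hypothesis of Lemma B.1. So there is $\zeta>0$ such that agreement of these moments within $\zeta$ forces $d(\mu,\nu)<\epsilon'$.

Now $\int x^{j-1}d\mu_p=N^{j-1}\|p\|_j^j$. Take $s=UN^{1-1/m}$ with $U$ large. Accept if $N^{j-1}C_j$ is within $\zeta/2$ of $\int x^{j-1}d\mu$ for $2\le j\le k$. By Lemma 3.1, the test accepts $\mu^N$ and rejects any $p$ with $d(\mu,\mu_p)\ge\epsilon'$, each with probability $0.99$. For large $N$, this covers every $\epsilon$-far input. ∎

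**Determinacy in Theorem 4.2(c).** If $\mu$ is determinate, the method of moments shows that any sequence of competitors for $r_m$ converges weakly to $\mu$. Hence $r_m\to0$.

Otherwise, some shape $\nu\ne\mu$ shares all the finite moments of $\mu$. When there are only finitely many, $\mu$ has infinite support, so we can take $\nu=(1+g)\mu$ for a small bounded $g$ orthogonal to the corresponding monomials. Lemma B.1 gives $r_m\ge d(\mu,\nu)>0$ for all $m$. ∎

### B.2 The transform radius

The function $\hat\nu$ is the characteristic function of $\pm\sqrt x$ under $\nu$. By Lévy's continuity theorem, competitors for $\hat r(\tau)$ tend weakly to $\mu$ as $\tau\to\infty$. So $\hat r(\tau)\to0$.

**Upper bound in Theorem 4.2(b).** Let $\hat r(\tau)<\epsilon'<\epsilon$. The set $\mathcal F$ of probability measures $\nu$ on $[0,\infty]$ with $d(\mu,\nu)\ge\epsilon'$ is weakly compact. Each $k_\omega$ is continuous on $[0,\infty]$ and vanishes at $\infty$.

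Suppose $\int k_\omega\,d(\nu-\mu)=0$ for all $\omega\le\tau$. Differentiating twice shows that the restriction of $\nu$ to $[0,\infty)$ has transform $\hat\mu$ on $[0,\tau]$. Taking $\omega=0$ excludes mass at infinity, so $\nu\notin\mathcal F$.

By compactness, finitely many $k_\omega$ separate $\mu$ from all of $\mathcal F$ by a fixed margin. Lemma 3.2(a) estimates their integrals with variance $o(1)$ from $\frac{\tau^2}4N/\log N$ samples. ∎

Together with Proposition 5.3(b), this proves the formula for $n_\mu$ in Theorem 4.3, unless $\hat r$ equals $\epsilon$ on an interval. That happens for only countably many $\epsilon$.

### B.3 The constant in Theorem 4.3

For Zipf's law, let $x_*=f(1)$. Then $\mu$ has density proportional to $x^{-1/\gamma}$ on $[x_*,\infty)$. For any other thick law, let $x_*>0$ begin a half-line on which thickness holds. Substitute $x=x_*+y^2$ with $y\in\mathbb R$.

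We show that $\hat r(\tau)=\Omega(1/\tau)$ for thick laws, and that for Zipf's law
$$\hat r(\tau)\sim\frac\pi{2\tau}\int\frac{\sqrt{x-x_*}}x\,d\mu=\frac\pi{2\tau}\int_0^1\sqrt{f(t)-f(1)}\,dt.\tag{6}$$
These imply the claims about $\tau_\epsilon$.

**Lower bound.** Let $g\ge0$ be an even Schwartz function of exponential type $\Omega$ such that the image of $g(y)dy$ is at most $\mu$. By thickness, $g_0=c\,y^2\phi(y)^2$ qualifies for small $c$.

Obtain $\nu$ from $\mu$ by replacing $g(y)dy$ with $h\sum_{n\in\mathbb Z}g(nh)\delta_{nh}$, where $h=2\pi/(\tau+\Omega+1)$. For $\omega\le\tau$, the function $g(y)\cos(\omega\sqrt{x_*+y^2})$ has type less than $2\pi/h$. Poisson summation therefore gives $\hat\nu=\hat\mu$ on $[0,\tau]$.

By Euler–Maclaurin summation, for $y\ge0$,
$$K_{\nu-\mu}(x)=2h\big(\{y/h\}-\tfrac12\big)\frac{g(y)}x+O\big(h^2(1+y)^{-3}\big),$$
where braces denote the fractional part. Below $x_*$, it is $O(h^2)$. Consequently
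$$d(\mu,\nu)=\frac12\int|K_{\nu-\mu}|\,dx\sim\frac\pi{2\tau}\int_{\mathbb R}\frac{|y|}x\,g(y)\,dy.$$
Taking $g=g_0$ gives $\hat r(\tau)=\Omega(1/\tau)$.

For Zipf's law, let $g_*$ be the even density in $y$ whose image is $\mu$. The zeros of $g_0$ are isolated. So we can choose an even, continuous, compactly supported $\psi\ge0$ with $\psi g_0\le(1-\delta)g_*$ and $\|g_*-\psi g_0\|_1\le2\delta$. A Fejér mean $\psi_1$ of $\psi$ is nonnegative and of finite type, and can be taken within $\delta$ of $\psi$ uniformly. Then $g=\psi_1g_0\le g_*$ and $\|g_*-g\|_1\le3\delta$. Letting $\delta\to0$ proves the lower half of (6).

**Upper bound for Zipf's law.** Let $\hat\nu=\hat\mu$ on $[0,\tau]$. Suppose $A$ is even, bounded on $\mathbb R$, and entire of type at most $\tau$. Then so is $v\mapsto A(\sqrt{v^2-x_*})$. The Paley–Wiener theorem therefore gives $\int A(y)\,d(\nu-\mu)=0$, where $y$ is imaginary for $x<x_*$.

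Fix $\delta>0$ and put $\sigma=(1-\delta)\tau$. First take $A(y)=\big(\sin(\tau y/4)/(\tau y/4)\big)^4$. It is nonnegative, its $\mu$-integral is $O(\tau^{-2})$, and it is at least $c_\delta e^{\sigma|y|}$ for imaginary $y$. Thus
$$\int_{x<x_*}e^{\sigma|y|}\,d\nu=O(\tau^{-2}).\tag{7}$$

Next we use the Bohr–Favard kernel (see [Vaa85]). This is an odd function $B$ with $\|B\|_1=\pi/2$ whose Fourier transform is $1/(i\omega)$ for $|\omega|\ge1$. Put $B_\sigma(y)=B(\sigma y)$.

Let $F(y)=u(x)/x$, with $u$ as in (2), and take $A=F-B_\sigma*F'$. This function is even, is $O(1)$ on $\mathbb R$, and has spectrum in $[-\sigma,\sigma]$. So it is entire and $O(e^{\sigma|y|})$ for imaginary $y$. By (2) and (7),
$$2d(\mu,\nu)=\int_{x\ge x_*}(B_\sigma*F')\,d(\nu-\mu)+O(\tau^{-2}).$$

Since $\int B=0$, we have $\|B_\sigma*g_*\|_1=o(1/\sigma)$. So the integral against $\mu$ is $o(1/\sigma)$.

For the integral against $\nu$, write $F'=\frac{2y}xu'(x)-\frac{2y}xF$. The second term is bounded and Lipschitz, uniformly in $u$, so its convolution with $B_\sigma$ is uniformly $o(1/\sigma)$. Since $|u'|\le1$,
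$$|B_\sigma*F'|\le\frac\pi{2\sigma}\Big(\frac{2|y|}x+o(1)\Big)$$
uniformly. Finally, $\nu\to\mu$ weakly as $\tau\to\infty$. Letting $\delta\to0$ completes (6). ∎

## C Proofs of the Hardness Results

Throughout, $\xi=\nu-\mu$, $q=\mu^N$ and $p=\nu^N$, so $d(p,q)\to d(\mu,\nu)$. Moving an atom from $0$ to $N^{-2}$ changes the expected counts below by $O(1/N)$, which we suppress.

Let $\Delta(x)=\#\{i:Np_i>x\}-\#\{i:Nq_i>x\}$. For each curve, at most one bin straddles the level $x$, so $|\Delta-NK_\xi|\le2$. For each smooth $g$ used below, with $g(0)=0$,
$$\sum_i\big(g(Np_i)-g(Nq_i)\big)=N\int\frac{g(x)}x\,d\xi+\int(\Delta-NK_\xi)\,g'\,dx.\tag{8}$$

### C.1 Proof of Proposition 5.1

Since $\xi$ has bounded support, $p$ and $q$ share an initial segment of ranks, after which all entries are at most $M/N$ for a constant $M$. By (T1), the fingerprints of the remaining ranks are within $O(\lambda)$ of Poisson vectors.

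Compare their means by applying (8) to $g_j(x)=\operatorname{poi}(\lambda x,j)$. The last integrals are supported on $[0,M]$, and their absolute values sum to $O(\lambda)$. Also $g_j(x)/x=\lambda\operatorname{poi}(\lambda x,j-1)/j$, and Taylor expansion gives
$$\sum_{j\ge0}\Big|\int\operatorname{poi}(\lambda x,j)\,d\xi\Big|\le2\sum_{l\ge m}\frac{(2\lambda M)^l}{l!}=O(\lambda^m).$$
By (T2), the fingerprints are within $O(N\lambda^{m+1}+\lambda)$. This is below $0.1$ for $s=cN^{1-1/(m+1)}$, with $c$ small and $N$ large. ∎

### C.2 Proof of Proposition 5.2

Consider a law on $[1,b]$ with distribution function $G$. Its curve is supported in $(0,1]$, so it uses at most $N$ labels. Where the curve has height $x$, its inverse hazard rate lies between $G(x-)/x$ and $G(x)/x$, and decreases along a plateau.

If $G(x)/x$ is non-decreasing on $[1,b]$, the hazard rate $h$ of the curve is therefore non-decreasing. Binning preserves this, because $1-h_i=\exp(-\int_{\text{bin }i}h)$.

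**(a)** Assume $\alpha,\rho\le1/100$. Put
$$a=4\alpha,\qquad\ell=48\rho,\qquad W=(2,2+\ell),\qquad m=\Big\lfloor\frac1{2\ell}\log\frac1{a\ell}\Big\rfloor.$$
Suppose $P$ has degree at most $m$ and $|P|\le1$ on $[1,4]\setminus W$. For $x\in W$, the average $\frac12(P(x+v)+P(x-v))$ is a polynomial in $v^2$ bounded by $1$ on $[\ell^2,1]$. By (T4),
$$|P(x)|\le\Big(\frac{1+\ell}{1-\ell}\Big)^{m/2}\le e^{2m\ell}.$$
So $|a\int_WP|\le1$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi$ on $[1,4]\setminus W$, of total variation at most $1$, such that $\chi-a1_Wdx$ annihilates polynomials of degree at most $m$.

On $[1,4]$, define
$$b_0(x)=2+\chi^-([1,x]),\qquad b_1(x)=2+\chi^+([1,x])-a\,|W\cap[1,x]|.$$
Both lie in $[1,3]$, and $b_0(4)=b_1(4)$. On $W$ we have $(xb_1)'\ge1/2$. Hence $xb_i(x)/(4b_i(4))$, for $i=0,1$, are distribution functions of laws $\mu,\nu$ on $[1,4]$.

Integrating by parts twice shows that their moments below order $m$ agree. Since $b_0$ is non-decreasing, $q$ is light-tailed.

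The stretch of $f_\nu$ with heights in $W$ is smooth and has mass at least $\ell/24=2\rho$. Along it, the inverse hazard rate has derivative $ax/(b_1(x)-ax)\ge2\alpha$, where $x$ is the height. For a bin inside this stretch, with midpoint $t_i$,
$$1/h_i=N/h(t_i)+\tfrac12+O(1/N).$$
So $p$ is $(\alpha,\rho)$-heavy-tailed for large $N$.

**(b)** Let $\mu=\frac12\delta_1+\frac121_{[1,2]}dx$. Then $G(x)=x/2$ on $[1,2]$, so $q$ is light-tailed. Obtain $\nu$ by replacing Lebesgue measure with its $k$-point Gauss quadrature. The moments below order $m=2k$ agree. There are $\Theta(k)$ nodes in $[5/4,7/4]$, with gaps and weights $\Theta(1/k)$ [Sze75, §§6.21, 15.3].

Over the corresponding ranks, $1/(Np_i)$ has $\Theta(k)$ jumps of size $\Theta(1/k)$, separated by plateaus of $\Theta(N/k)$ ranks. The tail mass of $p$ there is at least $1/2$.

Let $q'$ be light-tailed with $d(p,q')\le1/4$. Its tail mass at those ranks is at least $1/4$. By (1), $1/(Nq'_i)$ changes by at most $4/N$ per rank. So on one side of each jump there are $\Omega(N/k)$ ranks with $|p_i-q'_i|=\Omega(1/(Nk))$. Summing gives $d(p,q')=\Omega(1/k)$. Take $k=\lfloor c/\epsilon\rfloor$. ∎

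### C.3 Proof of Proposition 5.3(a)

Choose $\nu$ with $\hat\xi=0$ on $[0,\tau]$ and $d(\mu,\nu)>\epsilon$. Put $\Lambda=\tau^2/(32\log N)$ and $\lambda=\theta\Lambda$, where $\theta$ is a small absolute constant. For $v\le2\Lambda$, the bound in Lemma 3.2(b) is at most $3N^{-2}$.

**Construction.** Independently *mark* each entry $x/N$ of $p$ and of $q$ with probability $e^{-\Lambda x}$. Let $\tilde p$ consist of the marked entries of $p$ and the unmarked entries of $q$. Let $Z$ be its total mass.

Applying (8) to $g(x)=xe^{-\Lambda x}$ gives $|\mathbb EZ-1|=O(1/(N\Lambda))$. Also $\operatorname{Var}Z\le2\max g/N=O(1/(N\Lambda))$. So $s\,\mathbb E(Z-1)^2=O(\theta)$. By (T2), normalizing $\tilde p$ changes the distribution of the counts by $O(\sqrt\theta)$.

Since $\Lambda\to0$, the expected unmarked mass of both $p$ and $q$ tends to zero. Hence $\tilde p/Z$ is $\epsilon$-far from $q$ with probability $1-o(1)$.

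**Means.** An entry $x/N$ is marked and seen $j$ times with probability
$$g_j(x)=e^{-\Lambda x}\operatorname{poi}(\lambda x,j)=\Big(\frac\theta{1+\theta}\Big)^j\operatorname{poi}((\lambda+\Lambda)x,j).$$
Let $a_j=\sum_ig_j(Nq_i)$ and $a'_j=\sum_ig_j(Np_i)$ for $j\ge1$. By (8) and Lemma 3.2(b), $\|a-a'\|_1=O(\theta)$.

Let $\Phi$ be the fingerprint of the unmarked entries of $q$. By (T1) and (T2), the fingerprint of $\tilde p$ is within $O(\theta)$ of $\Phi$ plus an independent Poisson vector with mean $a$.

**The null fingerprint.** Call an entry of $q$ *exposed* if it is unmarked and seen. Condition on the exposed entries and their counts. This fixes $\Phi$.

Entry $i$ is unexposed with probability $u_i\ge e^{-sq_i}$. Given this, it is marked and seen $j$ times with probability
$$c_{ij}=g_j(Nq_i)/u_i\le\theta^j\operatorname{poi}(\Lambda Nq_i,j)\le\theta^j.$$
By (T1), the marked fingerprint is conditionally within $O(\theta)$ of a Poisson vector with means $A_j=\sum_{i\text{ unexposed}}c_{ij}$.

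Now $\mathbb EA_j=a_j$ and $\operatorname{Var}A_j\le\theta^ja_j$. So $\mathbb E\|\sqrt A-\sqrt a\|_2^2=O(\theta)$. By (T2), the fingerprint of $q$ is also within $O(\sqrt\theta)$ of $\Phi$ plus an independent Poisson vector with mean $a$.

For small $\theta$, no test with $s=\theta\Lambda N$ can therefore succeed. ∎

### C.4 Proof of Proposition 5.3(b)

Choose $\nu$ as in C.3. Fix $0<\tau_2<\tau_1<\tau$ and let $\lambda=\tau_2^2/(4\log N)$. After modifying $\nu$, we show that the fingerprints of $p$ and $q$ are within $o(1)$. Letting $\tau_2\uparrow\tau$ then proves the claim.

**Part 1/4: Localizing the perturbation.** Let $w(x)=\phi(\delta\sqrt x)^2\in[0,1]$. This is an average of cosines in $\sqrt x$ of frequency at most $2\delta$. So the transform of $w\xi$ vanishes on $[0,\tau-2\delta]$.

The measure $\mu+w\xi=(1-w)\mu+w\nu$ is thus a shape, and it tends to $\nu$ as $\delta\to0$. We may therefore assume that $d(\mu,\nu)>\epsilon$, that $\hat\xi=0$ on $[0,\tau_1]$, and that
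$$|\xi|((x,\infty))\le Ce^{-cx^{1/4}}.$$
In particular, $|\Delta(x)|\le2+CNe^{-cx^{1/4}}$ for $x\ge1$. Comparing this with thickness, for large $N$ and $\sqrt{\log N}\le x\le\log^7N$,
$$\#\{i:\ Np_i\text{ and }Nq_i\text{ both lie in }(x,x+1]\}\ge Ne^{-x^{1/25}}.\tag{9}$$
Let $i_0$ be such a rank for $x_0=\sqrt{\log N}$. Let $i_1$ be one for $x=J:=\lceil\log^5N\rceil$.

**Part 2/4: The means are close.** Let $\Psi_j$ count the labels seen at least $j$ times. Put $\pi_j(x)=\Pr[\mathrm{Poi}(\lambda x)\ge j]$, so that
$$\pi_j(x)/x=\int_0^\lambda\operatorname{poi}(vx,j-1)\,dv.$$
By (8) and Lemma 3.2(b), for some fixed $\delta'\in(0,1/2)$ and all $j\ge1$,
$$|\mathbb E_p\Psi_j-\mathbb E_q\Psi_j|\le3N^{1-\tau_1^2/(2\tau_2^2)}+3\le N^{1/2-\delta'}=:b.\tag{10}$$

**Part 3/4: The coupling.** Ranks $i>i_0$ have expected counts at most $\lambda(x_0+1)=o(1)$. By (T1), at cost $o(1)$ we may replace their fingerprints by Poisson vectors with the same means $a,a'$. Couple these coordinate by coordinate, so that the difference in coordinate $l$ has variance $|a_l-a'_l|$.

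For each $j\le J$, consider the ranks given by (9) at $x=j/\lambda$. These sets are disjoint and lie before $i_0$. At such a rank, both count distributions give probability at least $c/\sqrt j$ to each of $j-1$ and $j$.

With probability $2c/\sqrt j$, declare the rank a *coin of level $j$*: its two counts are equal and uniform on $\{j-1,j\}$. Otherwise, use the quantile coupling of the two residual distributions. Use the quantile coupling at all other ranks $i\le i_0$. All these choices are independent across ranks.

With probability $1-o(1)$, every level $j\le J$ has at least
$$M_j=Ne^{-(j/\lambda)^{1/20}}=N^{1-o(1)}$$
coins.

At each rank $i\le i_0$, exactly one of the two counts reaches $j$ with probability $|\pi_j(Np_i)-\pi_j(Nq_i)|$. Since both sequences are sorted, these probabilities have sum
$$v_j\le\int_{x_0}^\infty|\Delta|\,\pi_j'\,dx\le2+CNe^{-c(x_0^{1/4}+j^{1/4})}\le2+CNe^{-c'(j/\lambda)^{1/12}}.$$
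The middle step uses $\pi_j(j/2)\le e^{-j}$. The last uses $x_0\asymp\lambda^{-1/2}$ and the weighted AM–GM inequality.

**Part 4/4: The coins hide the difference.** Let $D_j$ be the difference of the two coupled values of $\Psi_j$. It does not depend on the outcomes of the coins.

First consider $j>J$. Both curves exceed $J$ on the bins before $i_1$. Hence
$$\sum_{i<i_1}|p_i-q_i|\le\int_J^\infty|K_\xi|\le|\xi|((J,\infty))=o(1/N),$$
so those counts all agree with probability $1-o(1)$. Among the remaining ranks, the expected number of counts above $J$ is at most $se^{-J}=o(1)$. With probability $1-o(1)$, therefore, $D_j=0$ for all $j>J$.

For $j\le J$, (10) gives $|\mathbb ED_j|\le b$. It also gives $|a_l-a'_l|\le2b+v_l+v_{l+1}$. Therefore
$$\operatorname{Var}D_j\le v_j+\sum_{l\ge j}|a_l-a'_l|\le CJ\big(b+Ne^{-c'(j/\lambda)^{1/12}}\big).$$
Since $j/\lambda=\Omega(\log N)$ and $1/12>1/20$,
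$$\sum_{j\le J}\frac{\mathbb E|D_j|}{\sqrt{M_j}}=o(1).$$

Finally, condition on everything except the outcomes of the coins. A coin of level $j$ affects only $\Psi_j$. The two vectors $(\Psi_j)_{j\le J}$ are thus translates of one vector of independent binomials, with relative shift $(D_j)_{j\le J}$.

Shifting $\mathrm{Bin}(n,1/2)$ by an integer $D$ changes it by at most $|D|/\sqrt n$ in total variation. The last display now shows that the two sequences $(\Psi_j)$ are within $o(1)$. They determine the fingerprints, which completes the proof. ∎
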